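# The Price of a Single Classifier: Lower Bounds for Held-Out Swap Statistics and the Gain from the Lambda Path

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to score a feature is to train one classifier, replace the feature by its knockoff, and record the accuracy lost. Gimenez, Ghorbani and Zou (2019) introduced this Swap statistic, together with the Swap Integral, which extrapolates the replacement along a path. We study how much power such statistics can have with binary labels.

Our main result is an inequality for Swap evaluated on held-out rows. With any valid knockoffs, it covers every classifier that reads only the original features. With conditionally independent knockoffs, it covers every classifier that reads features and knockoffs through a bounded number of bins. For logistic regression with bounded features and bounded coefficient norm, it implies that power exceeding 1/2 by a constant on $k$ non-null features requires order $k^{3/2}$ rows, however well the classifier was trained. This exponent is attained.

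In a Gaussian logistic model with equal effects, we then show that a path of length $\Lambda$ lowers the requirement for held-out linear classifiers by a factor of order at most $\Lambda^3$. For an averaging classifier, in or out of sample, we compute the exact asymptotic gain and the best linear weighting of the path. This weighting is four times as efficient as the Swap Integral.

## 1 INTRODUCTION

The knockoff procedure turns feature importance scores into a selection rule that controls the False Discovery Rate (FDR) (Barber and Candès, 2015; Candès et al., 2018). Its power depends on the scores. Gimenez et al. (2019) proposed scores that only require querying one trained classifier. *Swap* measures the drop in accuracy when a feature is replaced by its knockoff. *Swap Integral* moves the feature up to ten times as far in the same direction and integrates the drops. The second was much more powerful than the first in their experiments. It is natural to ask what limits Swap, whether a better classifier would remove the limit, and whether the integral is the best use of the path.

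Existing theory does not answer these questions. Exact power calculations for knockoffs concern regression coefficients and correlations (Weinstein et al., 2020; Wang and Janson, 2020; Ke et al., 2020). Optimality results concern likelihood ratios (Katsevich and Ramdas, 2022; Spector and Fithian, 2022). The impossibility theorem of Li and Fithian (2021) is driven by correlation among the features, whereas the obstacle we find is already present for independent features.

The closest work studies held-out accuracy as a statistic for *one* hypothesis, and it is encouraging. Kim et al. (2021) show that linear discriminant accuracy loses only a constant factor in Gaussian two-sample testing. Gerber et al. (2023) show that accuracy tests are minimax optimal, or nearly so, in several nonparametric problems. We show that the loss can be polynomial when one classifier serves many hypotheses.

**Our Contributions.** Labels are binary throughout. First, we prove that the features share a fixed budget: after normalization, the per-row signal-to-noise ratios of their held-out Swap statistics have squares summing to at most one (Theorem 3.2). This holds in the two settings of Definition 3.1, with no other condition on the classifier. For smooth single-index responses with bounded features, coefficient norm and number of bins, only $O(n^{2/3})$ features can be found reliably from $n$ held-out rows. Examples attain both the exponent and the dependence on the number of bins.

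Second, we analyze the path in a Gaussian logistic model with $k$ equal effects. For held-out linear classifiers, every odd functional of a path of length $\Lambda$ needs order $k^{3/2}/\Lambda^3$ rows (Theorem 4.1). For an averaging classifier, with $n/k\to\infty$, $O(k)$ features and $\Lambda=o(\sqrt k)$, we obtain the matching limit, including when accuracy is measured on the training rows (Theorem 4.2). In that regime the area *above* the path is four times as efficient as the area under it. Counting changed predictions instead of lost accuracy removes the extra factor $\sqrt k$ altogether (Proposition 4.3).

## 2 BACKGROUND ON SWAP STATISTICS

Let $X\in\mathbb R^d$, $Y\in\{-1,1\}$ and $\eta(X)=\mathbb E[Y\mid X]$. Feature $j$ is null if $X_j$ is independent of $Y$ given $X_{-j}$, and $k\ge1$ denotes the number of non-null features. Write $U=(X,\tilde X)$, and let $\tau_j$ transpose $X_j$ and $\tilde X_j$. The vector $\tilde X$ is a *valid knockoff* if it is independent of $Y$ given $X$ and each $\tau_j$ preserves the law of $U$.

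Given statistics $W_1,\dots,W_d$ and a fixed level $q\in(0,1)$, the knockoff filter selects $\{j:W_j\ge t\}$. Here $t$ is the smallest nonzero $|W_j|$ for which
$$1+\#\{j:W_j\le -t\}\le q\,\#\{j:W_j\ge t\},$$
and nothing is selected if there is no such $t$. The FDR is at most $q$ under the *flip-sign property*: transposing a feature and its knockoff in the data negates its statistic and preserves the others (Candès et al., 2018).

*Power* is the expected fraction of non-null features selected. A selected feature must have $W_j>0$, so power is at most the average of $\mathbb P(W_j>0)$ over the non-nulls. Our lower bounds show that this average is close to 1/2 at best, as it would be for a coin flip.

**The Lambda Path.** Let $f:\mathbb R^{2d}\to\{-1,1\}$ be a classifier and put $\delta_j=\tilde X_j-X_j$. Obtain $U^{j,\lambda}$ from $U$ by replacing $X_j$ with $X_j+\lambda\delta_j$. Obtain $\tilde U^{j,\lambda}$ by replacing $\tilde X_j$ with $\tilde X_j-\lambda\delta_j$. One row contributes
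$$\xi_j(\lambda)=\mathbf 1\{f(\tilde U^{j,\lambda})=Y\}-\mathbf 1\{f(U^{j,\lambda})=Y\}.$$
The *lambda path* $W_j(\lambda)$ is the sum of these contributions over $n$ i.i.d. rows. It equals $n$ times the accuracy drop of the feature minus that of its knockoff. Swap is $W_j(1)$. Swap Integral is $\int_0^\Lambda W_j(\lambda)\,d\lambda$, with $\Lambda=10$ in Gimenez et al. (2019).

We call the rows *held out* if they are independent of $f$. We then condition on $f$, so our bounds allow unlimited training data and even full knowledge of $\eta$. Since $\xi_j(1)\in\{-1,0,1\}$, its law is determined by
$$\Delta_j=\mathbb E\,\xi_j(1),\qquad I_j=\mathbb E\,\xi_j(1)^2 .$$
The per-row signal-to-noise ratio is $\gamma_j=\Delta_j^2/I_j$, with $0/0=0$. A similar ratio governs the accuracy tests of Gerber et al. (2023). Below, $c$ and $C$ denote positive absolute constants.

## 3 A LOWER BOUND FOR BLACK-BOX CLASSIFIERS

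We begin with an example in which Swap can be computed directly. We then show that no classifier of the same resolution does better by more than a constant factor. Rows are held out throughout this section.

**Majority Votes.** Let the $2d$ coordinates of $U$ be independent and uniform on $[-1,1]$. Put $s_j=\operatorname{sgn}X_j$ and
$$\eta(X)=\tanh\Big(\frac{s_1+\dots+s_k}{2\sqrt k}\Big).$$
Each non-null $s_j$ has correlation of order $k^{-1/2}$ with $Y$, which is visible from order $k$ rows. The Bayes classifier is a majority vote, and a swap changes its prediction on only about $n/\sqrt k$ rows. The other rows contribute nothing to Swap.

A classifier can do better by guessing which feature is being queried, because the two inputs of that feature are equal. Divide $[-1,1]$ into $m$ equal bins. Let $f_m$ be the majority of the $s_j$ over those $j\le k$ whose two inputs lie in the same bin, with ties resolved as $+1$. Thus $f_1$ is the Bayes classifier.

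**Proposition 3.1.** *Let $m\le k$ be either 1 or even. For the classifier $f_m$,*
$$\gamma_j\ge c\sqrt m/k^{3/2}\qquad(j\le k).$$
*If $k\to\infty$ and $n\sqrt m/k^{3/2}\to\infty$, the knockoff filter applied to Swap has power tending to one.*

The proof is in Appendix A.1.

**The General Inequality.** The example shows that a classifier which sees both inputs at unlimited resolution can recognize the query. The following settings limit this ability.

**Definition 3.1.** We consider two settings.

- **(A)** The knockoff is any valid knockoff, and $f$ depends only on its first $d$ inputs. We set $m=1$ and $\rho_j=1$.
- **(B)** Given some latent variable $H$, the $2d$ coordinates of $U$ are independent, and $X_j$ and $\tilde X_j$ have the same law. For each $j$, the real line is partitioned into at most $m$ measurable bins, and $f$ depends on $X_j,\tilde X_j$ only through their bins. We let $\rho_j$ be the reciprocal of the probability, given $H$, of the bin containing $X_j$.

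In both settings $\mathbb E\rho_j\le m$.

In setting (A), $W_j(1)/n$ is the conditional predictive impact of Watson and Wright (2021) with 0–1 loss; see also Tansey et al. (2022). The knockoffs in setting (B) include those of Algorithm 1 of Gimenez et al. (2019) when the observed nodes are univariate and are resampled from their local conditionals. In that case $H$ is the vector of resampled hidden nodes. For categorical features with at most $m$ values, (B) places no restriction on the classifier used by Swap.

For a function $u$ of $U$, put $D_ju=(u-u\circ\tau_j)/2$. Define $v_j\ge0$ and $V$ by
$$v_j^2=\mathbb E\Big[\rho_j\,(D_j\eta)^2\Big((D_j\eta)^2+32\sum_{l\ne j}(D_lD_j\eta)^2\Big)\Big],\qquad V=\sum_{j=1}^d v_j .$$
Once the bins are fixed, these quantities do not depend on the classifier.

**Theorem 3.2.** *In setting (A) or (B), every classifier satisfies*
$$\sum_{j:\,v_j>0}\Big(\frac{\gamma_j}{v_j}\Big)^2\le1,$$
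*and $\gamma_j=0$ whenever $v_j=0$.*

The proof is in Appendix A.2. Its model is the Cauchy–Schwarz argument that a monotone Boolean function of $k$ bits has total influence at most $\sqrt k$ (O'Donnell, 2014, Chapter 2). Our classifiers need not be monotone, and $\gamma_j$ is not linear in $f$. We use soft thresholding to bound $\gamma_j$ by a linear functional of $f$. We then show that the $d$ functionals are nearly orthogonal, using a discrete form of the Skorokhod isometry (see Nualart, 2006, Section 1.3).

**Corollary 3.3.** *In setting (A) or (B), take any rule that selects feature $j$ only if $W_j(1)>0$ on $n$ held-out rows. Then*
$$\text{power}\ \le\ \frac12+\sqrt{\frac{nV}{2k^{3/2}}} .$$
*For every $\nu>0$, at most $(nV/(2\nu^2))^{2/3}$ features are selected with probability at least $1/2+\nu$.*

*Both statements hold with $\alpha$ in place of $1/2$ for featurewise tests based on the $n$ values of $\xi_j(1)$, provided the tests have level $\alpha$ whenever $\xi_j(1)$ is symmetric.*

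The proof is in Appendix A.3.

**Smooth Responses.** Suppose the features lie in $[-1,1]$ and $\eta(x)=g(\beta^\top x)$ with $|g'|,|g''|\le1$. This includes logistic regression with any intercept. The mean value theorem gives $|D_j\eta|\le|\beta_j|$ and $|D_lD_j\eta|\le|\beta_j\beta_l|$ for $l\ne j$. Hence
$$v_j\le\beta_j^2\sqrt{m(1+32\|\beta\|_2^2)},\qquad V\le\|\beta\|_2^2\sqrt{m(1+32\|\beta\|_2^2)} .$$
If $\|\beta\|_2$ is bounded, power $0.51$ therefore requires order $k^{3/2}/\sqrt m$ rows. The effects need not be equal, and in setting (A) the features may have any dependence.

The same calculation with $s_j$ in place of $X_j$ gives $V\le\sqrt{33m}$ in the majority example. By Proposition 3.1, Theorem 3.2 is thus tight up to an absolute constant for every $k$ and $m$ allowed there.

Two further consequences are immediate.

- Suppose $K$ classifiers with the same bins are available, and each feature is assigned to one of them before the evaluation rows are seen. Adding the $K$ inequalities replaces $V$ by $V\sqrt K$ in Corollary 3.3. For bounded $V$, reaching $n=O(k)$ requires order $k$ classifiers.
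- Suppose the features take values in $\{0,1\}$ and $f$ only checks whether each input exceeds $1/2$, as a forest with midpoint splits does. Then $W_j(\lambda)$ is zero for $\lambda<1/2$ and equals $W_j(1)$ for $\lambda>1/2$. In setting (B), the bound therefore applies to the Swap Integral at every length $\Lambda\ge1$.

## 4 POWER ANALYSIS: WHAT THE LAMBDA PATH CAN GAIN

For a linear classifier, a longer path brings more rows across the decision boundary. We quantify this in the following *Gaussian logistic model*:
$$U\sim\mathcal N(0,I_{2d}),\qquad \mathbb P(Y=1\mid U)=\frac1{1+e^{-\beta^\top X}},\qquad \beta_j=\frac{\mathbf 1\{j\le k\}}{\sqrt k}.$$
A point exactly on the decision boundary counts as half correct.

The benchmark is $n$ of order $k$. The Kullback–Leibler divergence between the laws of $(U,Y)$ and $(\tau_jU,Y)$ is at most $\mathbb E(\beta_j\delta_j)^2/8\le1/(4k)$. By Pinsker's inequality, every flip-sign statistic computed from $n$ rows has $\mathbb P(W_j>0)\le 1/2+\sqrt{n/(32k)}$.

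**A Bound for Every Odd Functional.** A measurable functional $\Psi$ of the path on $[0,\Lambda]$ is *odd* if $\Psi(-W)=-\Psi(W)$. This is the condition that passes the flip-sign property from the path to the statistic.

**Theorem 4.1.** *In the Gaussian logistic model, let $f(u)=\operatorname{sgn}(w^\top u+w_0)$ be any linear classifier, evaluated on $n$ held-out rows. For every $\Lambda\ge1$ and every odd functional $\Psi$ of the path on $[0,\Lambda]$,*
$$\frac1k\sum_{j\le k}\mathbb P\big(\Psi(W_j)>0\big)\le\frac12+C\sqrt{\frac{n\Lambda^3}{k^{3/2}}} .$$

The proof is in Appendix A.4.

**The Exact Gain.** We next take the *averaging classifier*
$$f(u)=\operatorname{sgn}(\hat w^\top u),\qquad \hat w=\frac1n\sum_{i=1}^nY_iU_i .$$
It may be evaluated on its $n$ training rows or on $n$ new rows. For a fixed finite signed measure $\mu$ on $(0,1]$, put
$$W_j^\mu=\int W_j(\Lambda t)\,\mu(dt),\qquad h(t)=\mu([t,1]),\qquad \mathcal E(h)=\frac{\big(\int_0^1 t\,h(t)\,dt\big)^2}{\int_0^1h(t)^2\,dt}.$$
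Transposing a feature and its knockoff in all rows transposes their two weights. Hence $W^\mu$ has the flip-sign property, and the filter controls the FDR.

**Theorem 4.2.** *Use the averaging classifier in the Gaussian logistic model, with either form of evaluation. Suppose that*
$$k\to\infty,\quad d=O(k),\quad n/k\to\infty,\quad 1\le\Lambda=o(\sqrt k),\quad \frac{n\Lambda^3}{k^{3/2}}\to s\in[0,\infty],$$
*and that $\int_0^1 th(t)\,dt>0$. If $s<\infty$, every non-null feature satisfies*
$$\mathbb P(W_j^\mu>0)\longrightarrow\Phi\big(2^{-3/4}\sqrt{s\,\mathcal E(h)}\big),$$
*where $\Phi$ is the standard normal distribution function. If $s=\infty$, the power of the knockoff filter tends to one.*

The proof is in Appendix A.5. The drift of the path is quadratic in $\lambda$, while its variance is linear. This is the mechanism behind the cube root asymptotics of Kim and Pollard (1990). It gives one explanation for the advantage of long paths, and this explanation does not involve the shape of the data manifold.

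The sample size needed for a given limiting probability is inversely proportional to $\Lambda^3\mathcal E(h)$.

| Statistic | $h(t)$ | $\mathcal E(h)$ |
|---|---|---|
| Swap Integral, $\int_0^\Lambda W_j(\lambda)\,d\lambda$ | $1-t$ | $1/12$ |
| Endpoint, $W_j(\Lambda)$ (Swap if $\Lambda=1$) | $1$ | $1/4$ |
| Area above the path, $\int_0^\Lambda\big(W_j(\Lambda)-W_j(\lambda)\big)\,d\lambda$ | $t$ | $1/3$ |

By Cauchy–Schwarz, $\mathcal E(h)\le1/3$, so the area above the path is the best linear weighting. In this limit, the Swap Integral with $\Lambda=10$ is $1000/3$ times as efficient as Swap. The same classifier evaluations offer a further factor of four. The integral gives most weight to the rows that cross the boundary first, but those rows have the noisiest labels.

Within the range of Theorem 4.2, the Swap Integral has power tending to one if and only if $n\Lambda^3/k^{3/2}\to\infty$. It therefore succeeds along every sequence with $n/k\to\infty$ exactly when $\Lambda$ is at least of order $k^{1/6}$.

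**Counting Changed Predictions.** The same rate is available without a path. Let $W_j^{\rm flip}$ be the number of rows with $f(U^{j,1})\ne f(U)$, minus the number with $f(\tilde U^{j,1})\ne f(U)$. This is a knockoff version of the familiar influence of an input on a prediction (see Datta et al., 2016). It uses the same classifier evaluations as the accuracy drops in Swap. It has the flip-sign property for the same reason as $W^\mu$.

**Proposition 4.3.** *Use the averaging classifier in the Gaussian logistic model, with either form of evaluation. If $k\to\infty$, $d=O(k)$ and $n/k\to\infty$, the knockoff filter applied to $W^{\rm flip}$ has power tending to one.*

The proof is in Appendix A.6. When $k\ll n\ll k^{3/2}$, this statistic has limiting power one. Swap, with the same data and the same classifier, has limiting power at most 1/2.

**Discussion.** Reusing one classifier makes Swap cheap to compute. In the settings of Section 3 this has a statistical cost that better training cannot remove. Section 4 shows, for a linear classifier, how a longer path or a different count recovers the loss.

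The bound for arbitrary classifiers concerns held-out rows, whereas Gimenez et al. (2019) describe their statistics on the training data. For training rows we prove results only for the averaging classifier. Some restriction is necessary there. If $U$ has a density, the $2nd$ points queried by Swap are distinct, so a memorizing classifier can make the $W_j(1)$ equal any integers in $[-n,n]$. We have not treated multiclass labels, or long paths for general nonlinear classifiers.

# APPENDIX

## A Proofs

We use two elementary facts repeatedly.

**Fact 1.** For laws $P,P_0$ and any test $\chi\in[0,1]$ based on $n$ i.i.d. observations,
$$\mathbb E_P\chi\le\mathbb E_{P_0}\chi+\sqrt{n\,\mathcal D/2},\qquad \mathcal D=\int\Big(\frac{dP}{dP_0}-1\Big)^2dP_0 .$$
This follows from Pinsker's inequality, additivity of the Kullback–Leibler divergence, and $\mathrm{KL}(P\|P_0)\le\mathcal D$.

**Fact 2.** Let $k\to\infty$. Suppose that, for some $t_k>0$, all but $o_P(k)$ non-nulls have $W_j\ge t_k$ and only $o_P(k)$ features have $W_j\le-t_k$. Then the filter has power tending to one. Indeed, its defining inequality holds at $t_k$ with probability tending to one, and on that event every $j$ with $W_j\ge t_k$ is selected.

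### A.1 Proof of Proposition 3.1: Majority Votes

Fix $j\le k$ and let $\tilde s_j=\operatorname{sgn}\tilde X_j$. Call an index $l\le k$, $l\ne j$, *active* if $X_l$ and $\tilde X_l$ share a bin. Each index is active with probability $1/m$, independently of the other indices and of $X$. Let $N$ be the number of active indices and $R$ the sum of their signs $s_l$.

Feature $j$ takes part in the vote at both query points. The vote totals there are $R+s_j$ and $R+\tilde s_j$. Therefore
$$\xi_j(1)=Ys_j\,\mathbf 1\{s_j\ne\tilde s_j\}\,\mathbf 1\{R\in\{-1,0\}\}.$$
The central binomial estimate and Jensen's inequality give
$$I_j=\frac12\,\mathbb E\Big[2^{-N}\binom N{\lfloor N/2\rfloor}\Big]\ge\frac{c}{\sqrt{1+k/m}}\ge c\sqrt{\frac m{2k}} .$$

Put $g(t)=\tanh(t/2)$ and $S=\sum_{l\le k,\,l\ne j}s_l$. Averaging over $s_j$ and $\tilde s_j$ gives
$$\Delta_j=I_j\;\mathbb E\Big[\tfrac12 g\Big(\frac{S+1}{\sqrt k}\Big)-\tfrac12 g\Big(\frac{S-1}{\sqrt k}\Big)\ \Big|\ R\in\{-1,0\}\Big].$$
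Given the active indices and their signs, $S-R$ is a sum of at most $k$ independent fair signs. So $|S-R|\le2\sqrt k$ with conditional probability at least $3/4$. The integrand is always nonnegative, and on this event it is at least $g'(4)/\sqrt k$. Hence $\gamma_j\ge(3g'(4)/4)^2I_j/k$, which proves the first claim.

Chebyshev's inequality gives $\mathbb P(W_j(1)\le0)\le1/(n\gamma_j)$ for $j\le k$. For $j>k$ we have $W_j(1)=0$. Fact 2 with $t_k=1$ proves the second claim. ∎

### A.2 Proof of Theorem 3.2: The Budget Inequality

The maps $\tau_j$ are commuting involutions that preserve the law of $U$. Hence the $D_j$ are commuting orthogonal projections in $L^2$.

Put $f_j(U)=f(\tilde U^{j,1})$, the prediction when both inputs of feature $j$ equal $X_j$. Then $f(U^{j,1})=f_j(\tau_jU)$, so $\xi_j(1)=Y\,D_jf_j(U)$. Since $\mathbb E[Y\mid U]=\eta(X)$,
$$\Delta_j=\mathbb E[D_j\eta\;D_jf_j],\qquad I_j=\mathbb E|D_jf_j| .$$
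If $v_j=0$, then $D_j\eta=0$ almost surely, and so $\gamma_j=0$.

**Step 1: a linear bound on $\gamma_j$.** Let $\theta=\Delta_j/I_j$, or $\theta=0$ if $I_j=0$. Define
$$\psi(t)=\operatorname{sgn}(\theta t)\,\big(2|\theta t|-\theta^2\big)_+,\qquad u_j=\psi(D_j\eta).$$
Since $|\psi(t)-2\theta t|\le\theta^2$, we have $2\theta ta-\theta^2|a|\le a\psi(t)$ for every $a$. Since $\psi$ is odd, $D_ju_j=u_j$. Taking $t=D_j\eta$ and $a=D_jf_j$ gives
$$\gamma_j=2\theta\Delta_j-\theta^2I_j\le\mathbb E[u_j\,D_jf_j]=\mathbb E[u_jf_j].\tag{1}$$

We need bounds on $u_j$ that do not involve $\theta$. First, $|\psi(t)|\le t^2$. Second, almost everywhere,
$$|\psi'(t)|=2|\theta|\,\mathbf 1\{|t|>|\theta|/2\}\le4|t| ,$$
so $|\psi(t)-\psi(t')|\le2(|t|+|t'|)|t-t'|$. For $l\ne j$, take $t=D_j\eta$ and $t'=t\circ\tau_l$ to obtain
$$(D_lu_j)^2\le8(t^2+t'^2)(D_lD_j\eta)^2 .$$
Both $\rho_j$ and $(D_lD_j\eta)^2$ are invariant under $\tau_l$. In setting (B), $\tau_l$ also preserves the joint law of $(H,U)$. It follows that
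$$\mathbb E[\rho_ju_j^2]+2\sum_{l\ne j}\mathbb E[\rho_j(D_lu_j)^2]\le v_j^2 .\tag{2}$$

**Step 2: returning to the single function $f$.** We construct commuting orthogonal projections $Q_j$ and functions $z_j$ such that
$$\gamma_j\le\mathbb E[fz_j],\qquad Q_jz_j=z_j,\qquad\|z_j\|_2^2+\sum_{l\ne j}\|Q_lz_j\|_2^2\le v_j^2 .\tag{3}$$

In setting (A) we have $f_j=f$. Take $Q_j=D_j$ and $z_j=u_j$. Then (3) follows from (1) and (2).

In setting (B), work in $L^2(H,U)$. Let $\mathbb E_j$ integrate out the pair $(X_j,\tilde X_j)$ given $H$, and put $Q_j=\mathrm{Id}-\mathbb E_j$. By conditional independence, these are commuting orthogonal projections. Let a bar denote integration over $\tilde X_j$ alone, given $H$. Set
$$r_j=\rho_j\,\mathbf 1\{X_j\text{ and }\tilde X_j\text{ share a bin}\},\qquad z_j=r_j\,\overline{u_j}.$$
By the definition of $\rho_j$, we have $\overline{r_j}=1$ and $\overline{r_j^2}=\rho_j$. We check the three parts of (3).

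- We have $f=f_j$ wherever $r_j\ne0$, and $f_j$ does not depend on $\tilde X_j$. Hence $\mathbb E[fz_j]=\mathbb E[f_j\overline{u_j}]=\mathbb E[f_ju_j]\ge\gamma_j$.
- Since $u_j$ is odd under $\tau_j$, we have $\mathbb E_jz_j=\mathbb E_ju_j=0$. Hence $Q_jz_j=z_j$.
- Jensen's inequality gives $\|z_j\|_2^2\le\mathbb E[\rho_ju_j^2]$. For $l\ne j$ we have $Q_lz_j=r_j\overline{Q_lu_j}$, so
$$\|Q_lz_j\|_2^2\le\mathbb E[\rho_j(Q_lu_j)^2]=2\,\mathbb E[\rho_j(D_lu_j)^2].$$
The equality holds because $u_j$ depends on the $l$th pair only through $X_l$. Given $H$ and the other pairs, $u_j\circ\tau_l$ is therefore an independent copy of $u_j$. The last part of (3) now follows from (2).

**Step 3: near orthogonality.** For $l\ne j$,
$$\langle z_j,z_l\rangle=\langle Q_jz_j,Q_lz_l\rangle=\langle Q_lz_j,Q_jz_l\rangle .$$
For numbers $a_j\ge0$, this implies
$$2a_ja_l\langle z_j,z_l\rangle\le a_j^2\|Q_lz_j\|_2^2+a_l^2\|Q_jz_l\|_2^2 .$$
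Using $|f|=1$ and (3), we conclude that
$$\sum_ja_j\gamma_j\le\Big\|\sum_ja_jz_j\Big\|_2\le\Big(\sum_ja_j^2v_j^2\Big)^{1/2}.$$
The theorem follows by taking $a_j=\gamma_j/v_j^2$ when $v_j>0$, and $a_j=0$ otherwise. ∎

### A.3 Proof of Corollary 3.3: Consequences for Power

The law $P$ of $\xi_j(1)$ gives mass $(I_j\pm\Delta_j)/2$ to $\pm1$. Its symmetrization $P_0$ gives mass $I_j/2$ to each. For this pair, $\mathcal D=\Delta_j^2/I_j=\gamma_j$. Fact 1 yields
$$\mathbb P(W_j(1)>0)\le\tfrac12+\sqrt{n\gamma_j/2}.$$
It yields the same bound with $\alpha$ in place of $1/2$ for a test of level $\alpha$ under $P_0$.

By Hölder's inequality and Theorem 3.2,
$$\sum_j\gamma_j^{2/3}\le\Big(\sum_{j:\,v_j>0}(\gamma_j/v_j)^2\Big)^{1/3}\Big(\sum_jv_j\Big)^{2/3}\le V^{2/3}.$$
Concavity of $x^{3/4}$ shows that the average of $\sqrt{\gamma_j}$ over any $k$ features is at most $V^{1/2}k^{-3/4}$. This proves the power bound.

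A feature selected with probability at least $1/2+\nu$ (or $\alpha+\nu$) has $\gamma_j\ge2\nu^2/n$. The last display then bounds the number of such features. ∎

### A.4 Proof of Theorem 4.1: Linear Classifiers

If $w=0$, the path vanishes and there is nothing to prove. Otherwise rescale so that $\|w\|_2=1$. Fix $j\le k$, and let $w_j,\tilde w_j$ be the two weights of feature $j$. Put
$$\omega_j=(w_j^2+\tilde w_j^2)^{1/2},\qquad M=w^\top U+w_0,\qquad\delta=\delta_j\sim\mathcal N(0,2).$$
Then
$$\xi_j(\lambda)=\tfrac12Y\big[\operatorname{sgn}(M-\lambda\tilde w_j\delta)-\operatorname{sgn}(M+\lambda w_j\delta)\big].$$
This path vanishes on $[0,\Lambda]$ outside the wedge $\mathcal A=\{|M|\le\Lambda\omega_j|\delta|\}$. The reflection $(Y,M,\delta)\mapsto(Y,-M,-\delta)$ preserves $\mathcal A$ and negates the path.

Record $(Y,M,\delta)$ for a row in $\mathcal A$, and record a fixed blank symbol otherwise. Let $P$ be the law of the record, and let $P_0$ be the average of $P$ and its reflection. Under $P_0$ the summed path is symmetric, so $\Psi(W_j)>0$ has probability at most $1/2$. Let $\ell$ be the logarithm of the ratio of the densities of $(Y,M,\delta)$ at a point and at its reflection. On $\mathcal A$ we have $dP/dP_0-1=\tanh(\ell/2)$, and its square is invariant under reflection. Therefore
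$$\mathcal D=\mathbb E[\mathbf 1_{\mathcal A}\tanh^2(\ell/2)].$$
We claim that
$$\mathcal D\le C\big(\Lambda^3\omega_j^3+\Lambda\omega_j/k\big).\tag{4}$$
Since $\mathcal D\le1$, we may assume $\omega_j^2\le1/2$.

Gaussian regression gives
$$M=w_0+a\delta+z,\qquad\beta^\top X=-\tfrac12\beta_j\delta+bz+z',$$
where $\delta,z,z'$ are independent centered Gaussians and $a=(\tilde w_j-w_j)/2$. The variance of $z$ is $\sigma^2=1-2a^2\in[1/2,1]$. Since $\beta^\top X$ has variance one, $|b|\le\sqrt2$.

Put $r=M-a\delta=w_0+z$, and let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The density of $(Y,M,\delta)$ is
$$\varphi_{\sqrt2}(\delta)\;\varphi_\sigma(r-w_0)\;L_Y\big(b(r-w_0)-\tfrac12\beta_j\delta\big),\qquad L_y(x)=\mathbb E\frac1{1+e^{-y(x+z')}} .$$
The function $\log L_y$ is 1-Lipschitz, because the logarithm of the logistic function is. Reflection negates $r$ and $\delta$, so
$$|\ell|/2\le2(1+|w_0|)|r|+|\delta|/\sqrt k .$$
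If $|r|\le1$, then $|w_0|\le1+|z|$. If $|r|>1$, we can use $|\tanh|\le1$. In both cases,
$$|\tanh(\ell/2)|\le2(2+|z|)|r|+|\delta|/\sqrt k .$$

Given $\delta$, the wedge confines $z$ to an interval of length $2\Lambda\omega_j|\delta|$, on which $|r|\le2\Lambda\omega_j|\delta|$. Moreover, $(2+|z|)^2\varphi_\sigma(z)\le C$. Integrating first over $z$ and then over $\delta$ proves (4).

Fact 1 now gives
$$\mathbb P(\Psi(W_j)>0)\le\tfrac12+C\sqrt n\,\big(\Lambda^{3/2}\omega_j^{3/2}+\Lambda^{1/2}\omega_j^{1/2}k^{-1/2}\big).$$
Since $\sum_j\omega_j^2\le1$, the averages of $\omega_j^{3/2}$ and $\omega_j^{1/2}$ over $j\le k$ are at most $k^{-3/4}$ and $k^{-1/4}$. Averaging and using $\Lambda\ge1$ completes the proof. ∎

### A.5 Proof of Theorem 4.2: The Exact Limit

Put $\varepsilon=\Lambda/\sqrt k$ and let $\varphi$ be the standard normal density. The assumptions give
$$\varepsilon\to0,\qquad k^{-1/2}\le\varepsilon,\qquad n^{-1/2}=o(\varepsilon),\qquad n\varepsilon\to\infty,\qquad n\varepsilon^3\to s .$$
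Fix a feature $j$, null or not, and write $\iota=\mathbf 1\{j\le k\}$.

**Step 1: reduction to three dimensions.** Let $b=(\beta,0)\in\mathbb R^{2d}$, a unit vector. Decompose $Y_iU_i=T_ib+G_i$ with $G_i\perp b$. The component of $U_i$ orthogonal to $b$ is symmetric and independent of $(b^\top U_i,Y_i)$. Hence $G_i\sim\mathcal N(0,I-bb^\top)$ is independent of $T_i$. The density of $T_i$ is
$$p(t)=\frac{2\varphi(t)}{1+e^{-t}},\qquad p(0)=\varphi(0),\qquad p'(0)=\varphi(0)/2 .$$
Both $p$ and $p'$ are bounded and continuous, and $\kappa=\mathbb ET_i>0$.

Write $\hat w=\bar Tb+\Gamma$, where $\bar T$ and $\Gamma$ are the training averages. Then $\bar T=\kappa+O_P(n^{-1/2})$ and $\Gamma\sim\mathcal N(0,(I-bb^\top)/n)$. In particular, $\|\Gamma\|=o_P(1)$.

A Gaussian sample mean is independent of the residuals. For evaluation on the training rows, we may therefore represent
$$G_i=G_i'-\bar G'+\Gamma,$$
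where the $G_i'$ are i.i.d. $\mathcal N(0,I-bb^\top)$ and independent of $\Gamma$ and the $T_i$. For evaluation on new rows, put $G_i'=G_i$.

Let $e=e_{j+d}-e_j$, so that $e^\top U=\delta_j$. Expand it in orthonormal vectors as
$$e=-\beta_jb+\alpha\,\Gamma/\|\Gamma\|+\sigma e',\qquad\sigma\ge0 .$$
Isotropy of $\Gamma$ in $b^\perp$ gives $\alpha=O_P(k^{-1/2})$, and hence $\sigma\to\sqrt2$ in probability. Put $Z_i=\Gamma^\top G_i'/\|\Gamma\|$ and $Z_i'=e'^\top G_i'$. Given $\Gamma$, the triples $(T_i,Z_i,Z_i')$ are i.i.d. with density $p\otimes\varphi\otimes\varphi$. We have
$$Y_i\hat w^\top U_i=\bar TT_i+\|\Gamma\|Z_i+a,\qquad Y_ie^\top U_i=-\beta_jT_i+\alpha Z_i+\sigma Z_i'+a' .$$
For training rows, $a=\|\Gamma\|^2-\Gamma^\top\bar G'$ and $a'=e^\top(\Gamma-\bar G')$. For new rows, $a=a'=0$. In both cases $a'=O_P(n^{-1/2})$ and $a=a^*+O_P(n^{-1/2})$, where $a^*$ is $\|\Gamma\|^2$ or $0$, respectively.

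For $\theta=(\theta_0,\theta_1,\theta_2)$ and real $x$, define
$$A_n(\theta)=\sum_i\mathbf 1\{T_i+\theta_0+\theta_1Z_i+\theta_2Z_i'>0\},\qquad\theta(x)=\frac{(a+xa',\ \|\Gamma\|+x\alpha,\ x\sigma)}{\bar T-x\beta_j}.$$
For $t\in[0,1]$, put $x_t=\Lambda t\hat w_j$ and $\tilde x_t=-\Lambda t\hat w_{j+d}$. Each coordinate of $\Gamma$ is $O_P(n^{-1/2})$. Thus, uniformly in $t$,
$$x_t=\iota\kappa\varepsilon t+o_P(\varepsilon),\qquad\tilde x_t=o_P(\varepsilon).$$
With probability tending to one, the denominators of $\theta(x_t)$ and $\theta(\tilde x_t)$ are all positive. On that event,
$$W_j(\Lambda t)=A_n(\theta(\tilde x_t))-A_n(\theta(x_t)).\tag{5}$$
Ties have probability zero for each $t$, so they do not affect $W_j^\mu$.

The estimates above give $\theta(0)=o_P(1)$. Uniformly over $|x|\le2\kappa\varepsilon$, they also give
$$\theta_0(x)-\theta_0(0)=o_P(\varepsilon^2),\qquad\theta_1(x)-\theta_1(0)=O_P(\varepsilon^2),\qquad\theta_2(x)=\sqrt2\,x/\kappa+o_P(\varepsilon).\tag{6}$$

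**Step 2: the drift.** For deterministic $\theta$, let $F(\theta)=\mathbb EA_n(\theta)/n$. Then $F(\theta)=K(\theta_0,\theta_1^2+\theta_2^2)$, where
$$K(y,v)=\mathbb P(T+y+\sqrt v\,Z>0).$$
The derivative $\partial_yK$ is bounded. By the heat equation,
$$\partial_vK(y,v)=-\tfrac12\,\mathbb E\,p'(-y-\sqrt v\,Z)\longrightarrow-\varphi(0)/4\qquad\text{as }(y,v)\to0 .$$
By (6) and $\theta_1(0)=o_P(1)$, we have $\theta_1(x)^2-\theta_1(0)^2=o_P(\varepsilon^2)$. The mean value theorem therefore gives, uniformly in $t$,
$$F(\theta(\tilde x_t))-F(\theta(x_t))=\tfrac12\,\iota\,\varphi(0)\,\varepsilon^2t^2+o_P(\varepsilon^2).\tag{7}$$
We will also use $\int t^2\mu(dt)=2\int_0^1th(t)\,dt$, which follows from Fubini's theorem.

**Step 3: the fluctuation.** Put $B_n=A_n-nF$. Define centers that depend only on $\Gamma$:
$$\theta^{t}=\big(a^*/\kappa,\ \|\Gamma\|/\kappa,\ \iota\sqrt2\,\varepsilon t\big).$$
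By (6) and $n^{-1/2}=o(\varepsilon)$, there is a deterministic $r=o(\varepsilon)$ such that, with probability tending to one,
$$\|\theta(x_t)-\theta^t\|_\infty<r,\qquad\|\theta(\tilde x_t)-\theta^0\|_\infty<r\qquad\text{for all }t\in[0,1].\tag{8}$$

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a pointwise measurable VC-subgraph class with envelope $J$, the expected supremum of the absolute centered sums over $n$ i.i.d. observations is at most $C'\sqrt{n\,\mathbb EJ^2}$. The constant $C'$ depends only on the VC index.

Apply this, given $\Gamma$, to the differences between the half-space indicator at $\theta^t$ and those at parameters within distance $r$. The VC index is bounded. An envelope is
$$J_t=\mathbf 1\big\{|T+\theta_0^t+\theta_1^tZ+\theta_2^tZ'|\le r(1+|Z|+|Z'|)\big\}.\tag{9}$$
Since $p$ is bounded, $\mathbb E[J_t\mid\Gamma]\le Cr$. Hence, uniformly in $t$,
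$$\mathbb E\sup_{\|\theta-\theta^t\|_\infty<r}|B_n(\theta)-B_n(\theta^t)|\le C\sqrt{nr}=o(\sqrt{n\varepsilon}).$$
Integrate this bound against $|\mu|$ and use Markov's inequality. Together with (5), (7) and (8), it yields
$$W_j^\mu=\iota\,n\varepsilon^2\varphi(0)\int_0^1th(t)\,dt+\int\big(B_n(\theta^0)-B_n(\theta^t)\big)\mu(dt)+o_P\big(n\varepsilon^2+\sqrt{n\varepsilon}\big).\tag{10}$$

For a null feature the middle term is zero. For a non-null feature, put $T^*=T+\theta_0^0+\theta_1^0Z$ and $\tau=-T^*/(\sqrt2\,\varepsilon Z')$. Given $\Gamma$, the middle term is a centered sum of $n$ i.i.d. copies of the bounded variable
$$\zeta=\operatorname{sgn}(T^*)\,h(\tau)\,\mathbf 1\{0<\tau\le1\}.$$
Since $p$ is Lipschitz, the conditional density $p^*$ of $T^*$ converges uniformly to $p$, in probability. A change of variables gives
$$\mathbb E[\zeta^2\mid\Gamma]=\sqrt2\,\varepsilon\;\mathbb E\Big[|Z'|\int_0^1h(t)^2\,p^*(-\sqrt2\,\varepsilon tZ')\,dt\ \Big|\ \Gamma\Big]=\varepsilon\Big(\frac{2\varphi(0)}{\sqrt\pi}\int_0^1h^2+o_P(1)\Big).$$
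Likewise $\mathbb E[|\zeta|\mid\Gamma]=O(\varepsilon)$, so the squared mean is negligible. As $n\varepsilon\to\infty$, Lindeberg's theorem applies conditionally on $\Gamma$. The middle term of (10), divided by $\sqrt{n\varepsilon}$, thus converges in law to
$$\mathcal N\Big(0,\ \frac{2\varphi(0)}{\sqrt\pi}\int_0^1h^2\Big).$$

**Step 4: conclusion.** Suppose $s<\infty$ and $j\le k$. By (10), $W_j^\mu/\sqrt{n\varepsilon}$ has a normal limit. The ratio of its mean to its standard deviation is
$$\Big(\frac{s\,\varphi(0)\sqrt\pi}{2}\,\mathcal E(h)\Big)^{1/2}=2^{-3/4}\sqrt{s\,\mathcal E(h)} .$$
This proves the first claim.

Suppose $s=\infty$. Then $W_j^\mu/(n\varepsilon^2)\to\iota\,\varphi(0)\int_0^1th(t)\,dt$ in probability. The non-null statistics are identically distributed, as are the null statistics, and $d=O(k)$. By Markov's inequality, Fact 2 applies with $t_k=\tfrac12n\varepsilon^2\varphi(0)\int_0^1th(t)\,dt$. ∎

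### A.6 Proof of Proposition 4.3: Changed Predictions

Use the notation of Appendix A.5 with $\Lambda=1$. Step 1 and statements (8) and (9) do not require $n\varepsilon^3$ to converge.

With binary labels, a prediction changes exactly when its correctness changes. The first count in $W_j^{\rm flip}$ is therefore the number of rows whose half-space indicators at $\theta(0)$ and $\theta(x_1)$ disagree. The second count is the same with $\tilde x_1$ in place of $x_1$.

On the event (8), replace these parameters by their centers. This affects only rows with $J_0=1$ or $J_1=1$, and there are $O_P(nr)=o_P(n\varepsilon)$ such rows.

After the replacement, the second count is zero, and so is the first for a null feature. For a non-null feature, the first count is binomial given $\Gamma$. By the variance calculation above with $h=1$, its success probability is $\varepsilon(2\varphi(0)/\sqrt\pi+o_P(1))$. Since $n\varepsilon\to\infty$,
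$$\frac{W_j^{\rm flip}}{n\varepsilon}\longrightarrow\frac{2\varphi(0)}{\sqrt\pi}\,\mathbf 1\{j\le k\}\quad\text{in probability}.$$
Fact 2 applies as in Step 4. ∎
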